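# POST'S PROBLEM IN MODEL THEORETIC LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The questions about the models of a theory that a computable learner can verify from finite data, ordered by relative one-shot learnability, form an analogue of the computably enumerable Turing degrees. We determine all partial orders that arise in this way: they are exactly the countable upper semilattices with distinct least and greatest elements. The same classification holds for the c.e. degrees over a countable structure and relative to an enumeration oracle. We also show that Post's problem has a negative solution over some low structure.

## §1. Introduction.

In the learning paradigm of Osherson and Weinstein [14], a learner is shown the basic facts about an unknown model of a theory $T$, and has to find out whether a given statement holds in that model. Osherson, Stob, and Weinstein [13] proved that the sentences for which this can be done in the limit are those that are $\Delta_2$ over $T$. Terwijn [21] extended this to a dictionary between learning and computability theory. In it, computable sets correspond to learning without mind changes, c.e. sets to learning with one change from "no" to "yes", and Turing reducibility to learning without mind changes from an oracle. He pointed out that the Friedberg-Muchnik theorem has a counterpart for theories containing arithmetic, and asked for which theories the two subjects come closest [21, Example 2.9].

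Behind this lies the question how much of the theory of the c.e. degrees belongs to learning as such, and how much depends on $T$. We answer this for the partial order of the degrees. The only laws common to all theories are the existence of joins, of a least degree, and of an unsolvable complete problem.

The same question arises in computable structure theory, where the c.e. sets are replaced by the relatively intrinsically c.e. relations [1, 2]. These have a reducibility, a join, and a jump, see Montalbán [12]. Negative solutions to Post's problem are known in several other generalizations of computability. Spector [19] showed that the $\Pi^1_1$ sets fall into just two hyperdegrees. For admissible sets there are examples of Simpson [17], using determinacy, and of Harrington (see [3]). Further examples were given by S. Friedman [5] in ordinal recursion theory and by Hamkins and Lewis [6] for infinite time machines.

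In another direction, prescribed semilattices have been realized as initial segments of the Turing degrees [9], and finite distributive lattices as intervals of the enumeration degrees [10]. In those results the top degree is built for the purpose. Here it has to be the halting problem of the structure being built, and every c.e. relation on that structure has to be accounted for. We know of no earlier result that realizes arbitrary semilattices in this way.

We now describe the model. Signatures are finite and relational, with identity, and structures have universe $\omega$. An *assignment* for $M$ is a map $d$ from the variables $v_0,v_1,\dots$ onto $M$. The *environment* $[M,d]$ is the sequence whose $i$-th term is the set of atomic and negated atomic formulas in $v_0,\dots,v_{i-1}$ that are true under $d$.

DEFINITION 1.1. Let $\mathcal C$ be a nonempty class of structures, closed under isomorphism. A *question* $Q$ assigns to each $M\in\mathcal C$ a set $Q^M\subseteq\omega\times M^{<\omega}$, in a way that is preserved by isomorphisms. Put $Q[M,d]=\{(n,\bar v):(n,d(\bar v))\in Q^M\}$.

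- $Q$ is $\Sigma_1$-*learnable* if one oracle machine enumerates $Q[M,d]$ from $[M,d]$, for all $M\in\mathcal C$ and all $d$. Equivalently, a computable learner that receives $(n,\bar v)$ and the initial segments of $[M,d]$ reaches the right answer with at most one mind change, starting from "no".
- $Q$ is *one-shot learnable relative to* $Q'$, written $Q\le Q'$, if one oracle machine computes $Q[M,d]$ from $[M,d]$ and $Q'[M,d]$, for all $M\in\mathcal C$ and all $d$. If $Q'$ is empty we say that $Q$ is *one-shot learnable*.

$\mathcal R(\mathcal C)$ is the partial order of the degrees of $\Sigma_1$-learnable questions under $\le$. We write $\mathcal R(T)$ if $\mathcal C$ consists of the models of $T$, and $\mathcal R(M)$ if it consists of the copies of $M$.

For example, a computable sequence of $\Sigma_1$-sentences $\varphi_n$ gives the $\Sigma_1$-learnable question $Q^M=\{(n,\emptyset):M\models\varphi_n\}$. In [21, §2] learners may be arbitrary functions. We require them to be computable, since otherwise every subset of $\omega$ is one-shot learnable and there need not be any halting problem. With Definition 1.1, the theory of the random directed graph has exactly the classical c.e. degrees (Example 2.4).

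Our main result is the following.

THEOREM 1.2. *For a partial order $L$ the following are equivalent:*

(i) *$L$ is a countable upper semilattice with a least element $0$ and a greatest element $1\neq0$,*

(ii) *$L\cong\mathcal R(T)$ for some theory $T$,*

(iii) *$L\cong\mathcal R(M)$ for some structure $M$.*

*In* (ii) *one can take $T$ to be a complete $\aleph_0$-categorical theory of one binary relation, with quantifier elimination, such that every degree contains a computable sequence of $\Sigma_1$-sentences. In* (iii) *one can take $M$ to be a subring of $\mathbb Q$. In both cases the degrees are unchanged when parameters are allowed.*

The structures in this theorem are far from computable. For the two-element case we can do much better. Recall that a Turing degree is a *PA degree* if it computes a member of every nonempty $\Pi^0_1$ class in $2^\omega$, and that such degrees can be low.

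THEOREM 1.3. *Every PA degree computes an $\aleph_0$-categorical structure $M$ such that $\mathcal R(M)$ has exactly two elements. In particular, Post's problem has a negative solution over a low structure.*

Section 2 translates the problem into one about enumeration reducibility. Theorem 1.3 is proved in section 3, and Theorem 1.2 in section 4. Section 5 contains some consequences. For the classical theorems on c.e. degrees that we mention, see Soare [18].

## §2. A translation.

We begin with the laws that always hold.

PROPOSITION 2.1. *$\mathcal R(\mathcal C)$ is a countable upper semilattice with distinct least and greatest elements.*

PROOF. There are countably many machines, the empty question is least, and joins are formed as usual. Let $\Phi_e$ be the $e$-th partial computable function. Put $(\langle e,n\rangle,\bar a)\in K^M$ if there are $d$, $\bar v$, and $s$ such that
$$d(\bar v)=\bar a\quad\text{and}\quad\Phi_e(n,\bar v,[M,d]{\upharpoonright}s)=\text{yes}.$$
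This condition involves only a finite part of $d$, and every finite sequence in $M$ begins an assignment. So one can search for witnesses in any environment for $M$, and $K$ is $\Sigma_1$-learnable.

If $\Phi_e$ is a $\Sigma_1$-learner for $Q$, then its positive answers are always correct, so $Q$ is the $e$-th section of $K$. Hence $K$ has the greatest degree. If $K$ were one-shot learnable, then $\{(n,\emptyset):(\langle n,n\rangle,\emptyset)\notin K^M\}$ would have a $\Sigma_1$-learner $\Phi_e$, and $n=e$ would give a contradiction. ⊣

An *enumeration operator* is a c.e. set $\Gamma$ of pairs $(n,F)$ with $F$ finite. It acts by $\Gamma(X)=\{n:\exists F\subseteq X\ (n,F)\in\Gamma\}$, and $Y\le_e X$ means that $Y=\Gamma(X)$ for some $\Gamma$. Let $\Gamma_e$ be the $e$-th operator, and let $K_X=\{\langle e,n\rangle:n\in\Gamma_e(X)\}$. Then $K_X\equiv_e X$, and $\overline{K_X}\not\le_e X$ by diagonalization.

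DEFINITION 2.2. A *difference* over $X$ is a set $P=Y\setminus Y'$ with $Y,Y'\le_e X$. We write $P\le_X P'$ if $P\le_e X\oplus P'$. The degrees of the differences under $\le_X$ form a partial order $\mathcal D(X)$.

Note that $\mathcal D(X)$ depends only on the enumeration degree of $X$, and that $\overline{K_X}$ represents its greatest element.

Coding an enumeration degree into the finite substructures of a structure is a familiar device, cf. Richter [15]. We use the digraphs of Henson [7], who gave an explicit sequence $C_0,C_1,\dots$ of finite tournaments of increasing size, none of which embeds in another. (Digraphs are irreflexive and antisymmetric.) Consider the finite digraphs that embed no $C_n$ with $n\notin X$. This class is closed under substructures and contains all edgeless digraphs. It is also closed under free amalgamation, because a tournament in a free amalgam lies in one of the factors. It therefore has an infinite homogeneous Fraïssé limit $H_X$, whose theory $T_X$ is $\aleph_0$-categorical and has quantifier elimination [8, Chapter 7].

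PROPOSITION 2.3. *$\mathcal R(T_X)=\mathcal R(H_X)\cong\mathcal D(X)$.*

PROOF. By the *type* of a tuple we mean its atomic diagram, which is a finite object. Let $\Theta$ be the set of types realized in $H_X$. From the type $\theta$ of a tuple in a digraph we can compute the finite set $X_\theta$ of those $n$ for which $C_n$ embeds in that tuple. We have $\theta\in\Theta$ if and only if $X_\theta\subseteq X$. Since the $C_n$ form an antichain, every finite subset of $X$ is contained in $X_\theta$ for arbitrarily long $\theta\in\Theta$. Hence $\Theta\equiv_e X$.

By homogeneity and categoricity, a question is the same thing as a set $Q\subseteq\omega\times\Theta$. Put $Q^-=(\omega\times\Theta)\setminus Q$.

An environment reveals the type of every tuple, and so enumerates $\Theta$. Thus $Q$ is $\Sigma_1$-learnable if $Q\le_e X$. Conversely, let $Q$ have a $\Sigma_1$-learner. Every $\theta'\in\Theta$ describes an initial segment of an environment. So $(n,\theta)\in Q$ if and only if there are $\theta'\in\Theta$ and a tuple $\bar v$ of type $\theta$ in $\theta'$ such that the learner answers "yes" to $(n,\bar v)$ on this segment. Hence $Q\le_e X$.

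Next we show that for $Q,R\le_e X$,
$$Q\le R\iff Q^-\le_X R^-.$$
Suppose that $Q^-\le_X R^-$. An environment together with an oracle for $R$ enumerates $\Theta$ and $R^-$, and hence both $Q$ and $Q^-$. This decides $Q$.

Now suppose that a machine reduces $Q$ to $R$. Then $(n,\theta)\in Q^-$ if and only if there are $\theta'$ and $\bar v$ as above, and a computation on input $(n,\bar v)$ with output "no", such that:

- the computation reads only the segment given by $\theta'$, and queries $R$ only about tuples of variables of $\theta'$,
- the queries answered positively correspond to members of $R$, and those answered negatively to members of $R^-$.

This uses only positive information about $\Theta$, $R$, and $R^-$, so $Q^-\le_X R^-$.

Thus $Q\mapsto Q^-$ embeds $\mathcal R(T_X)$ into $\mathcal D(X)$. To see that it is onto, let $P=\Gamma(X)\setminus Y'$ be a difference, and let $\Gamma^s$ be the part of $\Gamma$ enumerated in $s$ steps. The set
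$$Q=\{(n,\theta)\in\omega\times\Theta: n\notin\Gamma^{|\theta|}(X_\theta)\ \text{or}\ n\in Y'\}$$
is enumeration reducible to $X$, and $Q^-=\{(n,\theta)\in P\times\Theta:n\in\Gamma^{|\theta|}(X_\theta)\}$ has projection $P$. So $Q^-\equiv_X P$. ⊣

The table summarizes the translation.

| **Computability theory** | **Learning over $T_X$** | **Enumeration oracle $X$** |
|---|---|---|
| c.e. set | $\Sigma_1$-learnable $Q$ | $Q\le_e X$ |
| computable set | one-shot learnable $Q$ | $Q,Q^-\le_e X$ |
| Turing reducibility | $Q\le R$ | $Q^-\le_X R^-$ |
| halting set | $K$ | $K_X$ |
| c.e. degrees | $\mathcal R(T_X)$ | $\mathcal D(X)$ |

EXAMPLE 2.4. Let $X\equiv_e B\oplus\overline B$. The sets $Y\le_e X$ are then the $B$-c.e. sets. If $Y_s$ is a $B$-computable enumeration of $Y$, the difference $Y\setminus Y'$ is equivalent to $\{(n,s):n\in Y_s\setminus Y'\}$, which is the complement of a $B$-c.e. set. For $B$-c.e. sets, $\overline Y\le_X\overline{Y'}$ holds if and only if $Y\le_T B\oplus Y'$. So $\mathcal D(X)$ is the semilattice of Turing degrees that are c.e. in and above $B$. In particular, for $X=\omega$ the theory $T_X$ of the random digraph has the classical c.e. degrees.

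REMARK 2.5. The proof of Proposition 2.3 has two variants.

(a) Name a finite tuple $\bar c$ in $H_X$, and let $\Theta$ consist of the types of the tuples that begin with $\bar c$. The proof is unchanged, and enlarging $\bar c$ does not change the degree of $Q^-$ in $\mathcal D(X)$. So we still obtain $\mathcal D(X)$ if questions and reductions may use parameters. By [1, 2] this is the setting of the relatively intrinsically c.e. relations.

(b) Replace $H_X$ by the ring $\mathbb Z[1/p_n:n\in X]$, where $p_n$ is the $n$-th prime and the operations are given as relations. From an environment one can compute which rational each variable denotes. Let $\Theta$ be the set of tuples of rationals in the ring, and let $X_\theta$ be the set of $n$ such that $p_n$ divides a reduced denominator in $\theta$. The same proof shows that the degrees over this ring form $\mathcal D(X)$. Parameters make no difference, since every element can be found by a search.

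## §3. A first counterexample.

Day and Reimann [4, Corollary 2.1] proved that a c.e. set is either computable from a given PA degree or joins it above $\mathbf 0'$. They also report direct proofs by Kučera and by Miller. We need such a dichotomy for the sets that are enumerable from the oracle itself, which is impossible for a Turing oracle by the relativized Friedberg-Muchnik theorem. We obtain it from a fixed point in the Hilbert cube, following Miller's construction of a nontotal continuous degree [11].

PROOF OF THEOREM 1.3. For $x\in[0,1]^\omega$ let $X(x)$ be the set of codes of the true inequalities $x_i<q$ and $x_i>q$, with $q$ rational. The sets $\{x:m\in K_{X(x)}\}$ are c.e. unions of rational open boxes, uniformly in $m$. So there are uniformly computable functions $f_m:[0,1]^\omega\to[0,1]$ with
$$m\in K_{X(x)}\iff f_m(x)>0.$$
(For the box that appears at stage $s$, if any, take a computable function into $[0,2^{-s-1}]$ that is positive exactly on that box, and add these up.) Consider the equations
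$$x_{\langle m,n\rangle}\cdot\big(f_m(x)+f_n(x)\big)=f_m(x)\qquad(m,n\in\omega).\tag{1}$$
For $\varepsilon>0$, the map whose $\langle m,n\rangle$-th coordinate is $f_m/(f_m+f_n+\varepsilon)$ is a continuous map of the Hilbert cube into itself. By Schauder's theorem it has a fixed point, and this point satisfies each equation with error at most $\varepsilon$. By compactness, (1) has a solution.

The sequences of binary expansions of solutions form a $\Pi^0_1$ class, so any set $B$ of PA degree computes a solution $x$. Then $X=X(x)$ is c.e. in $B$. It follows that $B$ computes a copy of $H_X$: enumerate the permitted one-point extensions of finite subsets of the part built so far, and realize them in turn by free amalgamation.

By Propositions 2.1 and 2.3 it remains to show that $\mathcal D(X)$ has at most two elements. From (1) we get:

- if $x_{\langle m,n\rangle}<1$ and $n\notin K_X$, then $m\notin K_X$,
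- if $x_{\langle m,n\rangle}>0$ and $m\notin K_X$, then $n\notin K_X$.

Let $P=Y\setminus\Gamma_e(X)$ be a difference, and put
$$E=\{m:\exists n\in P\ \ x_{\langle m,\langle e,n\rangle\rangle}<1\}.$$
Then $E\le_X P$, and $E\subseteq\overline{K_X}$ by the first implication. If $E=\overline{K_X}$, then $P$ has the greatest degree. Otherwise fix $m\in\overline{K_X}\setminus E$. Then $x_{\langle m,\langle e,n\rangle\rangle}=1$ for all $n\in P$. Together with the second implication this gives
$$P=\{n\in Y:x_{\langle m,\langle e,n\rangle\rangle}>0\}\le_e X,$$
so $P$ has the least degree. ⊣

The structure cannot have incomplete c.e. degree. Here and below we identify a set $Y\subseteq\omega$ with the constant question $\{(n,\emptyset):n\in Y\}$.

PROPOSITION 3.1. *If some member of $\mathcal C$ is computable from a c.e. set $B<_T\emptyset'$, then $\mathcal R(\mathcal C)$ is infinite.*

PROOF. Every c.e. set is a $\Sigma_1$-learnable question. Running a reduction on a $B$-computable environment shows that $Y\le Y'$ implies $Y\le_T B\oplus Y'$. So the c.e. degrees above $B$ remain distinct in $\mathcal R(\mathcal C)$. By the Sacks density theorem there are infinitely many of them. ⊣

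## §4. A general construction.

This section is devoted to the following theorem.

THEOREM 4.1. *Let $L$ be a countable upper semilattice with least element $0$ and greatest element $1\ne0$. There is a set $X$ such that $\mathcal D(X)\cong L$, and every element of $\mathcal D(X)$ contains the complement of a set $Y\le_e X$.*

We build a sequence $G$ of elements of $L$, and represent $a\in L$ by the set of positions where $a$ occurs. The oracle gives only upper bounds for $G$, namely strings from which the true one can be obtained by erasing entries. Erasing is restricted so that later entries vouch for earlier entries that lie below their join. This produces the required reductions. The others are refuted by erasing, in the spirit of Steel's retagging arguments [20]. The oracle also enumerates all $\Sigma^1_1$ sets. A boundedness argument like that of Spector [19] then shows that every incomplete difference has a description simple enough for its degree to be read off.

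Fix an oracle $Z$ that computes a copy of $L$ with its join. In this section "computable", $\Sigma^1_1$, $\Pi^1_1$, and $\Delta^1_1$ are understood relative to $Z$. Enumeration reducibility is not relativized. Let $L_0\subseteq L_1\subseteq\cdots$ be a computable sequence of explicitly given finite sets with union $L$, each closed under join and containing $0$ and $1$.

Let $W$ be the set of indices of well-founded trees that are primitive recursive in $Z$. Let $\|e\|$ be the rank of the $e$-th tree if $e\in W$, and $\infty$ otherwise. We use the following standard facts (see [16]).

- (W1) $W$ is $\Pi^1_1$, and every $\Pi^1_1$ set is many-one reducible to $W$, by a reduction that does not use $Z$.
- (W2) The relation $\|e\|\le\|i\|$ is $\Sigma^1_1$.
- (W3) For each $e\in W$ the set $\{i:\|i\|<\|e\|\}$ is $\Delta^1_1$.

As $W$ is not $\Delta^1_1$, for every $e\in W$ there are infinitely many $i\in W$ with $\|i\|\ge\|e\|$.

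For a finite sequence $\sigma$ of elements of $L$, let $k(\sigma)$ be the number of its entries equal to $1$. Let $\operatorname{tail}_t(\sigma)$ be the join of the entries $\sigma(i)$ with $i\ge t$, which is $0$ if there are none.

DEFINITION 4.2. A *string* is a finite sequence $\sigma$ such that $\sigma(i)\in L_{k(\sigma\upharpoonright i)}$ for all $i<|\sigma|$. Let $\sigma$ and $\tau$ be strings.

- $\tau$ is an *erasure* of $\sigma$ if $|\tau|=|\sigma|$ and $\tau(i)\in\{\sigma(i),0\}$ for all $i$.
- $\tau$ *protects* $a$ at $i$ if $a\in L_{k(\tau\upharpoonright i)}$ and $a\le\operatorname{tail}_{i+1}(\tau)$.
- $\tau\sqsubseteq\sigma$ if $\tau$ is an erasure of $\sigma$, and $\tau(i)=\sigma(i)$ whenever $\tau$ protects $\sigma(i)$ at $i$.
- A string extending $\sigma$ is a *flat* extension if none of its new entries is $1$.

For $t\le|\sigma|$ and $b\ne1$, the sequence $\sigma[t,b]$ is obtained from $\sigma$ by changing to $0$ all entries at positions $\ge t$, except those that belong to $L_{k(\sigma\upharpoonright t)}$ and are $\le b$.

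There are finitely many strings of each length, and they can be listed computably. We use $\prec$ for the initial segment relation.

LEMMA 4.3.

(i) *$\sqsubseteq$ is a partial order. If $\tau\sqsubseteq\sigma$ then $\tau{\upharpoonright}n\sqsubseteq\sigma{\upharpoonright}n$. The strings $\sqsubseteq\sigma0^m$ are exactly the $\tau0^m$ with $\tau\sqsubseteq\sigma$.*

(ii) *If $\tau\sqsubseteq\sigma$, $\tau$ is an erasure of $\pi$, and $\pi$ is an erasure of $\sigma$, then $\tau\sqsubseteq\pi$.*

(iii) *$\sigma[t,b]$ is a flat extension of $\sigma{\upharpoonright}t$, and $\sigma[t,b]\sqsubseteq\sigma$.*

(iv) *If $\tau\sqsubseteq\sigma$, $t\le|\sigma|$, and $b=\operatorname{tail}_t(\tau)\ne1$, then $\tau\sqsubseteq\sigma[t,b]$.*

PROOF. (i) Whatever is protected by an erasure or an initial segment of a string is protected by the string itself. Appending zeros does not change what is protected at the old positions. All three claims follow from this.

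(ii) If $\tau(i)\neq\pi(i)$ then $\pi(i)=\sigma(i)$, and $\tau$ does not protect this entry at $i$.

(iii) From position $t$ on, the entries of $\sigma[t,b]$ lie in $L_{k(\sigma\upharpoonright t)}$ and are $\le b$, so none of them is $1$. Hence $\sigma[t,b]$ is a string and a flat extension. Anything that it protects at a position $\ge t$ lies in $L_{k(\sigma\upharpoonright t)}$ and is $\le b$, and such entries were not erased.

(iv) The string $\tau$ has no entry $1$ from position $t$ on. So its entries there lie in $L_{k(\tau\upharpoonright t)}\subseteq L_{k(\sigma\upharpoonright t)}$, and they are $\le b$. Thus $\tau$ is an erasure of $\sigma[t,b]$, and (ii) applies. ⊣

We make $G$ generic only with respect to flat extensions. This is what allows $W$ to compute it.

LEMMA 4.4. *There is an infinite sequence $G\le_T W$, all of whose initial segments are strings, such that:*

(G1) *$G(i)=1$ only if $i\in W$, and for every $e\in W$ there is $i$ with $G(i)=1$ and $\|i\|\ge\|e\|$.*

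(G2) *Every element of $L$ occurs infinitely often in $G$.*

(G3) *If a $\Sigma^1_1$ set $D$ of strings contains no initial segment of $G$, then there are arbitrarily long $p\prec G$ with no flat extension in $D$.*

PROOF. Let $D_0,D_1,\dots$ be a uniformly $\Sigma^1_1$ list in which every $\Sigma^1_1$ set of strings occurs infinitely often. Start with the empty string $p_0$. Given $p_s$, first pass to a flat extension in $D_s$ if there is one. Next choose a position $i\in W$ beyond the current string, with $\|i\|\ge\|s\|$ in case $s\in W$. Pad with zeros and put $1$ at position $i$. Finally append the elements of $L_s\setminus\{1\}$. The result $p_{s+1}$ is a string, since at least $s+1$ entries $1$ precede these elements.

All questions asked are $\Sigma^1_1$ or $\Pi^1_1$, so $G=\bigcup_sp_s$ is computable from $W$. Properties (G1) and (G2) are clear, and (G3) is witnessed by the $p_s$ with $D_s=D$. ⊣

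Now define
$$A=\{\sigma:G{\upharpoonright}|\sigma|\sqsubseteq\sigma\},\qquad X=\overline W\oplus A.$$
By (W1) every $\Sigma^1_1$ set is enumeration reducible to $X$. Hence a set is $\le_X P$ whenever it is defined by existential number quantifiers, followed by a conjunction of $\Sigma^1_1$ conditions and conditions that certain finite sets are contained in $A$ or in $P$. All our reductions are of this form.

For a string $\sigma$ let
$$A_\sigma=\{\pi:|\pi|\le|\sigma|\text{ and }\sigma{\upharpoonright}|\pi|\sqsubseteq\pi\}.$$
This is a finite set containing $\sigma$, and $A=\bigcup_{\sigma\prec G}A_\sigma$. By Lemma 4.3(i), $A_\sigma\subseteq A_\tau$ whenever $\tau\sqsubseteq\sigma$ or $\tau$ extends $\sigma$.

Put $P_0=\emptyset$, and $P_a=\{i:G(i)=a\}$ for $a\ne0$. For $a\neq0$ we have $i\notin P_a$ if and only if some $\sigma\in A$ has $\sigma(i)\ne a$. So each $P_a$ is the complement of a set enumeration reducible to $X$.

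LEMMA 4.5. *If $c\le a\vee b$ then $P_c\le_X P_a\oplus P_b$. If $a\not\le b$ then $P_a\not\le_X P_b$.*

PROOF. For the first part we may assume that $c\ne0$. Consider $t$ so large that $c\in L_{k(G\upharpoonright t)}$. We claim that $t\in P_c$ if and only if there is $\sigma\in A$ with $\sigma(t)=c$ such that each nonzero element of $\{a,b\}$ occurs in $G$ strictly between positions $t$ and $|\sigma|$. If $t\in P_c$, then by (G2) a long $\sigma\prec G$ will do. Conversely, given such a $\sigma$, the string $G{\upharpoonright}|\sigma|$ protects $c$ at $t$, so $G(t)=c$. This proves the first part.

Now let $a\not\le b$, so that $a\ne0$ and $b\ne1$, and suppose that $P_a=\Gamma(X\oplus P_b)$. Put
$$Y_\sigma=\Gamma\big((\overline W\oplus A_\sigma)\oplus\{i:\sigma(i)=b\ne0\}\big).$$
Then $P_a$ is the increasing union of the $Y_\sigma$ with $\sigma\prec G$. The set
$$D=\{\sigma:\exists i<|\sigma|\ (i\in Y_\sigma\wedge\sigma(i)\ne a)\}$$
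is $\Sigma^1_1$, because $\overline W$ is used positively, and it contains no initial segment of $G$. By (G3) take $p\prec G$ with $b\in L_{k(p)}$ and with no flat extension in $D$.

Choose $i\ge|p|$ in $P_a$, and $\sigma\prec G$ with $i<|\sigma|$ and $i\in Y_\sigma$. Let $\tau=\sigma[|p|,b]$. Then $A_\sigma\subseteq A_\tau$, and no occurrence of $b$ has been erased, so $i\in Y_\tau$. But $\tau(i)=0$, since $a\not\le b$. So $\tau$ is a flat extension of $p$ in $D$, a contradiction. ⊣

Thus $a\mapsto P_a$ is an embedding of $L$ into $\mathcal D(X)$, and $P_{a\vee b}\equiv_X P_a\oplus P_b$. It remains to show that the embedding is onto.

Call a set $U$ of strings *open* if it is closed under extension and closed downwards under $\sqsubseteq$. Say that $G$ *meets* $U$ if some $\sigma\prec G$ is in $U$, and that $\sigma$ *avoids* $U$ if $\sigma0^m\notin U$ for all $m$. We abbreviate $\tau\sqsubseteq G{\upharpoonright}|\tau|$ to $\tau\sqsubseteq G$. For an open $\Sigma^1_1$ set $U$ we have:
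$$\text{if }\tau\sqsubseteq\sigma\text{ and }\tau\text{ avoids }U\text{, then }\sigma\text{ avoids }U,\tag{2}$$
$$G\text{ does not meet }U\iff\text{some }\tau\sqsubseteq G\text{ avoids }U.\tag{3}$$
Here (2) follows from Lemma 4.3(i), and the forward direction of (3) from (G3). For the converse, $p=G{\upharpoonright}|\tau|$ avoids $U$ by (2). If $\sigma\prec G$ extends $p$, then $\sigma[|p|,0]\sqsubseteq\sigma$ has the form $p0^m$, so $\sigma\notin U$.

For any enumeration operator $\Gamma$, the sets $U_n=\{\sigma:n\in\Gamma(\overline W\oplus A_\sigma)\}$ are open and uniformly $\Sigma^1_1$, and $n\in\Gamma(X)$ if and only if $G$ meets $U_n$. Hence every difference can be written as
$$P=\{n:G\text{ meets }V_n\text{ and does not meet }U_n\},$$
with $V_n$ and $U_n$ open and uniformly $\Sigma^1_1$. We call such a pair $(V,U)$ a *presentation* of $P$.

LEMMA 4.6. *If $P$ is a difference and $W\le_X P$, then $P\equiv_X P_1$.*

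PROOF. By (3) and $G\le_T W$, every difference is c.e. in $W$. It is therefore enumeration reducible to $W\oplus\overline W$, and so is $\le_X W$. By (G1) and (W2), $W=\{e:\exists i\in P_1\ \|e\|\le\|i\|\}\le_X P_1$. Hence $P\equiv_X W\equiv_X P_1$. ⊣

The degree of any other difference is determined by the elements of $L$ that it cannot do without.

DEFINITION 4.7. Given a presentation $(V,U)$ of $P$, an element $a\in L$ is *dispensable*, with *witness* $t$, if for all $n\in P$ and all $\sigma\prec G$ there is $\tau\sqsubseteq\sigma$ such that $\tau\notin U_n$ and $a\not\le\operatorname{tail}_t(\tau)$.

LEMMA 4.8. *If $a$ is not dispensable then $P_a\le_X P$.*

PROOF. We may assume that $a\ne0$. Fix $p\prec G$ with $a\in L_{k(p)}$. It suffices to show that for $t\ge|p|$, $t\in P_a$ is equivalent to the following condition:

> There are $n\in P$ and $\sigma\in A$ with $\sigma(t)=a$, such that every $\tau\sqsubseteq\sigma$ that extends $p$ and has $\tau(t)=0$ lies in $U_n$.

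If the condition holds, consider $\tau=G{\upharpoonright}|\sigma|$. It is not in $U_n$, so $G(t)\ne0$, and hence $G(t)=\sigma(t)=a$.

Conversely, let $G(t)=a$. Since $t+1$ is not a witness for $a$, there are $n\in P$ and $\sigma\prec G$ such that every $\tau\sqsubseteq\sigma$ with $a\not\le\operatorname{tail}_{t+1}(\tau)$ lies in $U_n$. As $\sigma\notin U_n$, we have $a\le\operatorname{tail}_{t+1}(\sigma)$. In particular $|\sigma|>t$, and so $\sigma(t)=a$. Suppose that $\tau\sqsubseteq\sigma$ extends $p$ and $\tau(t)=0$. Then $\tau$ does not protect $a$ at $t$, although $a\in L_{k(\tau\upharpoonright t)}$. So $a\not\le\operatorname{tail}_{t+1}(\tau)$, and $\tau\in U_n$. ⊣

LEMMA 4.9. *If $P$ is a difference and $W\not\le_X P$, then $P$ has a presentation $(V,U)$ in which the $U_n$ are uniformly $\Delta^1_1$ and $1$ is dispensable.*

PROOF. Take any presentation $(V,U')$. By (W1) there is a computable $g$ such that $\pi\notin U'_n$ if and only if $g(n,\pi)\in W$. Put
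$$r(n,\tau)=\max\{\|g(n,\pi)\|:\pi\in A_\tau\}.$$
Since $U'_n$ is open, $r(n,\tau)=\infty$ if and only if $\tau\in U'_n$. Let $E$ be the set of all $e$ for which there are $n\in P$ and $\sigma\in A$ such that
$$\forall\tau\sqsubseteq\sigma\ \Big[\,\|e\|\le r(n,\tau)\ \vee\ \exists i\,\big(\tau(i)=1\wedge\|e\|\le\|i\|\big)\Big].$$
The displayed condition is $\Sigma^1_1$ by (W2), so $E\le_X P$. Taking $\tau=G{\upharpoonright}|\sigma|$ and using (G1), we see that $E\subseteq W$. By hypothesis there is then some $e\in W\setminus E$. Define
$$U_n=\{\tau:r(n,\tau)\ge\|e\|\}.$$
These sets contain the $U'_n$. They are open by the monotonicity of $A_\tau$, and uniformly $\Delta^1_1$ by (W3). By (G1) fix $t$ with $G(t)=1$ and $\|t\|\ge\|e\|$.

Let $n\in P$ and $\sigma\prec G$. Since $e\notin E$, there is $\tau\sqsubseteq\sigma$ such that $\tau\notin U_n$, and $\|i\|<\|e\|$ whenever $\tau(i)=1$. In particular $\sigma\notin U_n$. So $G$ does not meet $U_n$ for any $n\in P$, and $(V,U)$ is again a presentation of $P$.

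If $|\sigma|>t$, then $\tau$ erases the entry $1$ at position $t$, so it does not protect it. As $1\in L_0$, this means that $\operatorname{tail}_{t+1}(\tau)\ne1$. If $|\sigma|\le t$, this tail is $0$. So $1$ is dispensable with witness $t+1$. ⊣

LEMMA 4.10. *If $P$ has a presentation as in Lemma 4.9, then $P\equiv_X P_c$ for some $c\in L$.*

PROOF. Let $t_1$ be a witness for $1$, and let $k=k(G{\upharpoonright}t_1)$. Let $J$ be the set of dispensable elements of $L_k$, and choose witnesses $t_a$ for the remaining $a\in J$. Put $I=L_k\setminus J$ and $c=\bigvee I$. By Lemmas 4.5 and 4.8,
$$P_c\equiv_X\bigoplus_{a\in I}P_a\le_X P.$$
We have to reduce $P$ to the sets $P_a$ with $a\in I$. Note that "$\sigma$ avoids $U_n$" is now a $\Delta^1_1$ relation.

For $a\in J$ let $D_{a,n}$ be the set of strings $\sigma$ such that every $\tau\sqsubseteq\sigma$ with $a\not\le\operatorname{tail}_{t_a}(\tau)$ lies in $U_n$. If $n\in P$, then $D_{a,n}$ contains no initial segment of $G$. Moreover, if $\sigma0^m\notin D_{a,n}$ for all $m$, then
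$$\text{some }\tau\sqsubseteq\sigma\text{ avoids }U_n\text{ and satisfies }a\not\le\operatorname{tail}_{t_a}(\tau).\tag{4}$$
Indeed, by Lemma 4.3(i) there is for each $m$ a string $\tau\sqsubseteq\sigma$ with $\tau0^m\notin U_n$ and $a\not\le\operatorname{tail}_{t_a}(\tau)$. One $\tau$ serves for infinitely many $m$, and it avoids $U_n$ because $U_n$ is closed under extension.

Now consider the $\Sigma^1_1$ set
$$D=\{\sigma:\exists n\,\exists a\in J\ (\sigma\in V_n\cap D_{a,n}\text{ and }\sigma\text{ avoids }U_n)\}.$$
If $\sigma\prec G$ lies in $V_n$ and avoids $U_n$, then $n\in P$ by (3). So $D$ contains no initial segment of $G$. By (G3) fix $p\prec G$, longer than all the $t_a$, with no flat extension in $D$. We claim that $n\in P$ if and only if

> $(*)$ $G$ meets $V_n$, and there is $\tau\sqsubseteq G$ that avoids $U_n$ and whose nonzero entries at positions $\ge|p|$ all lie in $I$.

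By (3), $(*)$ implies $n\in P$. For the converse let $n\in P$. Call $\sigma$ *good* if it is a flat extension of $p$, $\sigma\sqsubseteq G$, $\sigma\in V_n$, and $\sigma$ avoids $U_n$. If $\sigma$ is good, then every $\sigma0^m$ is a flat extension of $p$ that lies in $V_n$ and avoids $U_n$. None of these strings is in $D$, so (4) holds for every good $\sigma$ and every $a\in J$.

We first show that a good string exists. Applying (G3) to $D_{1,n}$ gives $q\prec G$ that extends $p$, lies in $V_n$, and has no flat extension in $D_{1,n}$. By (4) some $\tau\sqsubseteq q$ avoids $U_n$ and has $\operatorname{tail}_{t_1}(\tau)\ne1$. Then also $b=\operatorname{tail}_{|p|}(\tau)\ne1$, and Lemma 4.3 gives $\tau\sqsubseteq q[|p|,b]\sqsubseteq q$. By (2) and the openness of $V_n$, the string $q[|p|,b]$ is good.

Choose a good $\sigma$ with as few nonzero entries as possible. Let $a\in J$, take $\tau$ as in (4), and put $b=\operatorname{tail}_{|p|}(\tau)$. Then $a\not\le b$, so $b\neq1$ and $\tau\sqsubseteq\sigma[|p|,b]\sqsubseteq\sigma$. Hence $\sigma[|p|,b]$ is good, and by minimality it equals $\sigma$. Thus $a$ does not occur in $\sigma$ at a position $\ge|p|$. This holds for every $a\in J$.

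Finally take $\tau\sqsubseteq\sigma$ as in (4) for $a=1$. It has no entry $1$ from position $t_1$ on, so its entries there lie in $L_{k(\tau\upharpoonright t_1)}\subseteq L_k$. Its nonzero entries at positions $\ge|p|$ are entries of $\sigma$, so they lie in $L_k\setminus J=I$. Since $\tau\sqsubseteq\sigma\sqsubseteq G$, this proves $(*)$.

It remains to check that $(*)$ is a reduction. First, $G$ meets $V_n$ if and only if $A\cap V_n\neq\emptyset$. Second, avoiding $U_n$ is a $\Sigma^1_1$ condition. Third, by Lemma 4.3(ii), $\tau\sqsubseteq G$ holds if and only if $\tau\sqsubseteq\sigma$ for some $\sigma\in A$ and $\tau$ is an erasure of $G{\upharpoonright}|\tau|$. For $\tau$ as in $(*)$, the last condition is verified from the fixed string $p$ and finitely many facts $i\in P_a$ with $a\in I$. Hence $P\le_X\bigoplus_{a\in I}P_a$. ⊣

PROOF OF THEOREM 4.1. The map $a\mapsto P_a$ is an embedding by Lemma 4.5, and it is onto by Lemmas 4.6, 4.9, and 4.10. We saw above that $\overline{P_a}\le_e X$. ⊣

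PROOF OF THEOREM 1.2. By Proposition 2.1, each of (ii) and (iii) implies (i). Given (i), take $X$ from Theorem 4.1 and let $T=T_{K_X}$. Since $K_X\equiv_e X$, Proposition 2.3 gives $\mathcal R(T)\cong L$. If $\overline{P_a}=\Gamma_e(X)$, then the degree corresponding to $a$ contains the computable sequence of $\Sigma_1$-sentences "$C_{\langle e,n\rangle}$ embeds", $n\in\omega$. The statements about subrings of $\mathbb Q$ and about parameters follow from Remark 2.5. ⊣

## §5. Some consequences.

By the Löwenheim-Skolem theorem, Theorem 1.2 axiomatizes what the degree structures of all theories have in common.

COROLLARY 5.1. *A first order sentence about partial orders holds in $\mathcal R(T)$ for every $T$ if and only if it follows from the axioms for upper semilattices with distinct least and greatest elements.*

EXAMPLE 5.2. The three-element chain gives a theory over which Post's problem has exactly one solution, up to degree. Over this theory the Friedberg-Muchnik theorem and the splitting and density theorems all fail. The four-element Boolean algebra gives a theory with exactly one pair of incomparable degrees, over which Lachlan's nondiamond theorem fails.

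There is a further law once we also consider learning with the complete question $K$ as an oracle. In the parameter-free setting of Definition 1.1, Post's problem cannot have a negative solution at both levels for a complete theory.

PROPOSITION 5.3. *Let $T$ be complete, and suppose that $\mathcal R(T)$ has two elements. Then there are two questions, both $\Sigma_1$-learnable with oracle $K$, such that neither is one-shot learnable relative to the join of $K$ and the other.*

PROOF. Let $X$ be the set of $\Sigma_1$-consequences of $T$. Every environment enumerates $X$, and the initial segments of environments can be enumerated from $X$. So if one machine enumerates a set $Y$ from every environment together with a fixed oracle $B$, then $Y\le_e X\oplus B\oplus\overline B$.

It follows that the constant question $K_X$ is $\Sigma_1$-learnable and not one-shot learnable. By hypothesis it is equivalent to $K$. The relativized Friedberg-Muchnik theorem gives sets $B_0$ and $B_1$, c.e. in $K_X$, with $K_X\oplus B_0$ and $K_X\oplus B_1$ Turing incomparable. These are $\Sigma_1$-learnable with oracle $K$. Suppose that $B_i$ were one-shot learnable relative to the join of $K$ and $B_{1-i}$. Applying the first paragraph to $B_i$ and its complement, and using $X\le_T K_X$, we would get $B_i\le_T K_X\oplus B_{1-i}$, a contradiction. ⊣

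Two questions about complexity remain open. Every copy of a structure from section 4 computes all hyperarithmetical sets, and we do not know whether every finite lattice with at least two elements occurs over an arithmetical structure. We also do not know whether the PA degrees are the only degrees with the property in Theorem 1.3.

## REFERENCES

[1] C. Ash, J. Knight, M. Manasse, and T. Slaman, *Generic copies of countable structures*, **Annals of Pure and Applied Logic**, vol. 42 (1989), pp. 195–205.

[2] J. Chisholm, *Effective model theory vs. recursive model theory*, **The Journal of Symbolic Logic**, vol. 55 (1990), pp. 1168–1191.

[3] C. T. Chong, **Techniques of admissible recursion theory**, Lecture Notes in Mathematics, vol. 1106, Springer, 1984.

[4] A. R. Day and J. Reimann, *Independence, relative randomness, and PA degrees*, **Notre Dame Journal of Formal Logic**, vol. 55 (2014), pp. 1–10.

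[5] S. D. Friedman, *Negative solutions to Post's problem, II*, **Annals of Mathematics**, vol. 113 (1981), pp. 25–43.

[6] J. D. Hamkins and A. Lewis, *Post's problem for supertasks has both positive and negative solutions*, **Archive for Mathematical Logic**, vol. 41 (2002), pp. 507–523.

[7] C. W. Henson, *Countable homogeneous relational structures and $\aleph_0$-categorical theories*, **The Journal of Symbolic Logic**, vol. 37 (1972), pp. 494–500.

[8] W. Hodges, **Model theory**, Cambridge University Press, 1993.

[9] A. H. Lachlan and R. Lebeuf, *Countable initial segments of the degrees of unsolvability*, **The Journal of Symbolic Logic**, vol. 41 (1976), pp. 289–300.

[10] S. Lempp, T. A. Slaman, and M. I. Soskova, *Fragments of the theory of the enumeration degrees*, **Advances in Mathematics**, vol. 383 (2021), article 107686.

[11] J. S. Miller, *Degrees of unsolvability of continuous functions*, **The Journal of Symbolic Logic**, vol. 69 (2004), pp. 555–584.

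[12] A. Montalbán, *Rice sequences of relations*, **Philosophical Transactions of the Royal Society A**, vol. 370 (2012), pp. 3464–3487.

[13] D. Osherson, M. Stob, and S. Weinstein, *A universal inductive inference machine*, **The Journal of Symbolic Logic**, vol. 56 (1991), pp. 661–672.

[14] D. Osherson and S. Weinstein, *Identification in the limit of first order structures*, **Journal of Philosophical Logic**, vol. 15 (1986), pp. 55–81.

[15] L. J. Richter, *Degrees of structures*, **The Journal of Symbolic Logic**, vol. 46 (1981), pp. 723–731.

[16] G. E. Sacks, **Higher recursion theory**, Springer, 1990.

[17] S. G. Simpson, *Post's problem for admissible sets*, **Generalized recursion theory** (J. E. Fenstad and P. G. Hinman, editors), North-Holland, 1974, pp. 437–441.

[18] R. I. Soare, **Recursively enumerable sets and degrees**, Springer, 1987.

[19] C. Spector, *Recursive well-orderings*, **The Journal of Symbolic Logic**, vol. 20 (1955), pp. 151–163.

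[20] J. R. Steel, *Forcing with tagged trees*, **Annals of Mathematical Logic**, vol. 15 (1978), pp. 55–74.

[21] S. A. Terwijn, *Learning and computing in the limit*, **Logic Colloquium 2002** (Z. Chatzidakis, P. Koepke, and W. Pohlers, editors), Lecture Notes in Logic, vol. 27, Association for Symbolic Logic, 2006.
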